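# Multiple Metric Facility Location: Ratio 3k/4 for k ≥ 12, and Matching Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-metric uncapacitated facility location problem, the facilities are partitioned into $k$ classes and the triangle inequality holds only within each class. Freund and Rawitz gave a $3\ell$-approximation algorithm when every city has access to at most $\ell\le k$ classes, and later work leads to the ratio $\ell$. We present a deterministic $3k/4$-approximation algorithm for every $k\ge12$. We also show that, under the Unique Games Conjecture, any smaller constant ratio is NP-hard to achieve. More generally, for all $k\ge\ell\ge12$ we obtain a ratio of at most $\ell-\frac{\ell^2}{2(k+\ell)}+\frac14$. Under the same conjecture, our ratio is optimal up to an additive $\frac14$, and exactly optimal when $k=\ell$ or $k\ge\ell(\ell-1)$. For $4\le\ell\le11$ we obtain a smaller improvement over $\ell$.

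## 1 Introduction

Our starting point is a problem posed by Freund and Rawitz [8] in their study of dual fitting and primal fitting. In *$k$-metric uncapacitated facility location* ($k$-MUFL) there are $k$ classes of facilities. The connection costs of each class satisfy the triangle inequality, but costs of different classes are unrelated. By adapting the algorithm of Jain and Vazirani [12], Freund and Rawitz obtained the ratio $3\ell$, where $\ell$ bounds the number of classes accessible to a city. If access is unrestricted, this ratio is $3k$.

The case $k=1$ is now settled. The lower bound $1.463\ldots$ of Guha and Khuller [9] was matched by Hajiaghayi, Mahdian, and Mirrokni [11], building on a result of OpenAI [17].

For several classes, the closest work is that of Candogan and Feng [3]. They study a greedy algorithm for a model in which each customer has $K$ locations in a single metric space. This model contains $k$-MUFL with $K=\ell$ and leads to the ratio $\ell$. It cannot lead to a smaller constant, because it inherits the factor $K$ hardness of hypergraph vertex cover [13] under the Unique Games Conjecture (UGC). That obstacle does not apply when the number of classes is fixed. The covering problem contained in $k$-MUFL is vertex cover in *$k$-partite* hypergraphs, whose approximation threshold under the UGC is only $k/2$ [10, 15].

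**Our contribution.** We show that, for $k\ge 12$ and under the UGC, the threshold of $k$-MUFL lies exactly halfway between $k/2$ and $k$. To state the results for general $2\le\ell\le k$, put

$$
\tau=\begin{cases}k/2,&\ell=k,\\ \min_{j\in\{1,\dots,\ell\}}\max\{j,\ \ell(1-j/k)\},&\ell<k,\end{cases}
\qquad \rho=\frac{\ell+\tau}{2},
$$

$$
\rho_-=\ell-\min\left\{\frac{\ell^2}{2(k+\ell)},\ \frac{\ell(\ell-1)}{2k}\right\}.
$$

We have $3\ell/4\le\rho_-\le\rho<\ell$ and $\rho\le\rho_-+\frac14$. The two numbers coincide if $k=\ell$, if $k\ge\ell(\ell-1)$, or if $k+\ell$ divides $k\ell$ (see Section 2.2). For $k=\ell$, both equal $3k/4$.

**Theorem 1.** *For $k\ge\ell\ge12$, there is a deterministic polynomial time $\rho$-approximation algorithm for $k$-MUFL with at most $\ell$ accessible classes per city. The guarantee holds with respect to the standard LP relaxation.*

**Theorem 2.** *Fix $k\ge\ell\ge2$. The integrality gap of the standard relaxation is at least $\rho_-$. Assuming the UGC, it is NP-hard to approximate the problem within $\rho_--\varepsilon$ for any fixed $\varepsilon>0$.*

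Our algorithm combines the correlated thresholds of Lovász [15] and of Aharoni, Holzman, and Krivelevich [1] with paired bundles of mass one half, a device from $k$-median rounding [5,6]. The new ingredient is a way of tying the choices made for all bundles of a class to a single threshold, so that all distance scales are served at once.

The lower bound shows that these scales are the reason $k/2$ is out of reach. It is obtained from binary trees with four leaves, placed at staggered scales. We turn it into a hardness result along the lines of Kumar et al. [14].

We do not determine the threshold for $\ell\le11$. We obtain a ratio below $\ell$ for $4\le\ell\le11$, and claim no improvement over $\ell$ for $\ell\le3$.

**Paper organization.** Section 2 contains the relaxation and the threshold distributions. Section 3 presents the algorithm and its analysis, and ends with the case of small $\ell$. Section 4 proves the lower bounds.

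## 2 Preliminaries

This section defines the problem and recalls a tool from hypergraph vertex cover.

### 2.1 The Problem and Its Relaxation

The input consists of cities $C$, facilities $F=F_1\cup\dots\cup F_k$ partitioned into nonempty classes, opening costs $w(f)\ge0$, and connection costs $w(c,f)\in[0,\infty]$. Finite costs are rational. For all cities $c_1,c_2$ and all $f_1,f_2$ in the same class,

$$w(c_1,f_2)\le w(c_1,f_1)+w(c_2,f_1)+w(c_2,f_2).\tag{1}$$

A class is *accessible* to $c$ if $w(c,f)<\infty$ for one of its facilities. Every city has between $1$ and $\ell$ accessible classes. We must open facilities and connect each city to one of them, at minimum total cost. The standard relaxation is

$$
\begin{array}{lll}
\min & \sum_f w(f)y_f+\sum_{c,f}w(c,f)x_{cf}\\
\text{s.t.} & \sum_f x_{cf}=1 & \forall c\in C\\
&0\le x_{cf}\le y_f\le1 & \forall c\in C,\ f\in F,
\end{array}
$$

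with $x_{cf}=0$ when $w(c,f)=\infty$. Fix an optimal solution and write

$$W=\sum_fw(f)y_f,\qquad D_c=\sum_fw(c,f)x_{cf},\qquad D=\sum_cD_c.$$

Let $q_c(r)=\sum_{f:\,w(c,f)>r}x_{cf}$, so that $D_c=\int_0^\infty q_c(r)\,dr$.

A *port* is a pair $p=(c,t)$ of a city and a class. Join it to every $f\in F_t$ by an edge of length $w(c,f)$, and let $d$ be the shortest path distance in the resulting graph. By (1), $d(p,f)=w(c,f)$. Distances between different classes are infinite.

### 2.2 Correlated Thresholds

The following distributions are, up to details, those of [1, 15], transferred from $[0,1]$ to $[\frac12,1]$.

**Lemma 3.** *There are random variables $\theta_1,\dots,\theta_k$, each uniform on $[\frac12,1]$, such that any $\ell$ of them always sum to at most $\rho$.*

*Proof.* We construct variables $u_t$, uniform on $[0,1]$, any $\ell$ of which sum to at most $\tau$. We then set $\theta_t=(1+u_t)/2$. Let $X$ be uniform on $[0,1]$.

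If $\ell=k$, use pairs $(X,1-X)$ and, for odd $k$, one triple. The triple is $(X,X+\frac12,1-2X)$ when $X<\frac12$, and $(X,X-\frac12,2-2X)$ otherwise. The total is $k/2$.

If $\ell<k$, let $j$ attain the minimum defining $\tau$, and select $j$ cyclically consecutive classes uniformly at random. Give these the value $1-jX/k$, and give the others the value $(1-j/k)X$. Each marginal is uniform. The sum of the $\ell$ largest values is linear in $X$, and equals $j$ at $X=0$ and $\ell(1-j/k)$ at $X=1$. ∎

To compare $\rho$ with $\rho_-$, let $\tau_1=k\ell/(k+\ell)\ge\ell/2$ and $\tau_2=\ell(1-(\ell-1)/k)$. Then $\rho_-=(\ell+\max\{\tau_1,\tau_2\})/2$. Since $\tau_1$ solves $j=\ell(1-j/k)$, we have $\max\{\tau_1,\tau_2\}\le\tau$.

For $\ell=k$ we have $\tau=\tau_1$. For $\ell<k$:

- Taking $j=1$ gives $\tau<\ell$.
- Taking an integer nearest to $\tau_1$ gives $\tau\le\tau_1+\frac12$, and gives $\tau=\tau_1$ if $\tau_1$ is an integer.
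- If $k\ge\ell(\ell-1)$, taking $j=\ell-1$ gives $\tau=\tau_2$.

These are the relations stated in the introduction.

## 3 Threshold Rounding

In this section we prove Theorem 1. We first describe the algorithm. We then bound the worst connection it can produce, and show that such connections are rare.

### 3.1 The Algorithm

It is convenient to regard the scaled solution $\rho y$ as a supply of *points*. Facility $f$ owns a separate copy of the interval $(0,\rho y_f]$, all of whose points are located at $f$. Opening a point means opening its facility. We call length *mass* and denote it by $\mu$. All sets of points below are finite unions of intervals that are open on the left and closed on the right.

City $c$ *uses* the subinterval $(0,\rho x_{cf}]$ at $f$. For a port $p=(c,t)$, let $B_p(r)$ consist of the points of class $t$ used by $c$ at distance at most $r$, and let $m_p(r)=\mu(B_p(r))$. Thus

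$$\sum_t m_{(c,t)}(r)=\rho\,(1-q_c(r)).\tag{2}$$

For a port or point $a$ and a set of points $H$, let $\Delta(a,H)=\max_{g\in H}d(a,g)$.

The plan is to open a facility near $p=(c,t)$ whenever $m_p(r)\ge\theta_t$. We first form *bundles* of mass $\frac12$, each of which can pay for half a facility. A bundle that has a neighbor close by can be paired with it. An isolated bundle must find its other half in the surrounding mass, which we call its *tail*. We sort the tail by distance and take the point at position $\theta_t-\frac12$. This point, the *reserve*, is close enough for every port that has reached the threshold. Since its position has density $2$, the tail can pay for opening it with probability $\frac12$.

The algorithm has a rational parameter $\kappa>1$. An unbundled point $g$ is *attracted* by a bundle $H$ if $\Delta(g,H)$ is finite and $\Delta(g,H')>\kappa\Delta(g,H)$ for all bundles $H'\ne H$. At most one bundle attracts a given point.

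**Algorithm 1: $k$-MUFL-ROUND**

1. For each port $p$ with total mass at least $\frac12$, let $h_p=\min\{r:m_p(r)\ge\frac12\}$. Scan these ports by nondecreasing $h_p$. If no existing bundle $H$ has $\Delta(p,H)\le3h_p$, make a subset of $B_p(h_p)$ of mass $\frac12$ into a new bundle.
2. For each bundle $H$, lay out the points it attracts by nondecreasing $\Delta(\cdot,H)$. The first $\frac12$ of this mass, or all of it if there is less, is the tail of $H$. Points in no bundle and no tail are *free*.
3. Draw $\theta$ from Lemma 3. The reserve of a bundle of class $t$ is the point at position $\theta_t-\frac12$ of its tail, if there is one. Bundles and reserves are called *units*.
4. For each city $c$, let $r_c$ be the least $r$ such that $m_{(c,t)}(r)\ge\theta_t$ for some $t$. Let $P_c$ be the pair of units given by Lemma 4 below for this port and radius.
5. Scan the cities by nondecreasing $r_c$. Select $P_c$ if it shares no unit with a pair already selected.
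6. Activate one uniformly random unit of each selected pair. Activate each remaining unit with probability $\frac12$. An active bundle opens a uniformly random point of its own, and an active reserve opens itself. Also open each facility with probability $\min\{1,\text{its free mass}\}$. All these choices are independent.
7. Connect each city to its cheapest open facility.

We ignore the probability zero event that some $\theta_t$ equals $\frac12$.

The radius $r_c$ exists, because the masses of the accessible ports of $c$ sum to $\rho$, while their thresholds sum to at most $\rho$. The bundles are disjoint, because if $B_p(h_p)$ meets an earlier bundle $H$, then $\Delta(p,H)\le h_p+2h_p$.

Consider the opening cost. For a subset $A$ of a bundle, the bundle opens a point of $A$ with probability $\frac12\cdot2\mu(A)$. For a subset $A$ of a tail, the reserve lies in $A$ with probability $2\mu(A)$, and is then active with probability $\frac12$. Including the free mass, facility $f$ is opened with probability at most $\rho y_f$. Hence the expected opening cost is at most $\rho W$.

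### 3.2 A Guaranteed Connection

**Lemma 4.** *Suppose that $p=(c,t)$ and $m_p(r)\ge\theta_t$. Then there is a bundle $H_1$ with $\Delta(p,H_1)\le3r$ for which one of the following holds.*

*(a) There is a bundle $H_2\ne H_1$ with $\Delta(p,H_2)\le(1+4\kappa)r$, and all distances between $H_1$ and $H_2$ are at most $(4+4\kappa)r$.*

*(b) $H_1$ has a reserve $g$, and $\Delta(g,H_1)\le4r$.*

*The pair of units is $\{H_1,H_2\}$ in case (a), and $\{H_1,g\}$ in case (b).*

*Proof.* We have $h_p\le r$. Immediately after $p$ is scanned in Step 1, there is a bundle $H_1$ with $\Delta(p,H_1)\le3h_p$. Every $g\in B_p(r)$ satisfies $\Delta(g,H_1)\le4r$. If some such $g$ has $\Delta(g,H_2)\le4\kappa r$ for a bundle $H_2\ne H_1$, then (a) follows from the triangle inequality. Assume that this does not happen.

We claim that $B_p(r)$ meets no bundle other than $H_1$. Suppose that $g\in B_p(r)$ lies in a bundle $H_2\ne H_1$, created by port $p'$. If $H_2$ was created before $H_1$, then $h_{p'}\le h_p\le r$. Otherwise

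$$3h_{p'}<\Delta(p',H_1)\le h_{p'}+4r.$$

In both cases $\Delta(g,H_2)\le2h_{p'}\le4r$, contrary to the assumption.

Thus all points of $B_p(r)\setminus H_1$ are unbundled, and by the assumption they are attracted by $H_1$. They have mass at least $\theta_t-\frac12$, and each has $\Delta(\cdot,H_1)\le4r$. The ordering of the tail now gives (b). ∎

Let $Y_c$ be the connection cost of $c$ in the output.

**Lemma 5.** *In every outcome, $Y_c\le(5+8\kappa)r_c$. Moreover, for every $r\ge0$,*
$$\Pr[r_c>r]\le\min\{1,\ 4\rho\,q_c(r)/\ell\}.$$

*Proof.* Some selected pair $P_{c'}$ with $r_{c'}\le r_c$ shares a unit with $P_c$, possibly with $c'=c$. A pair that contains a reserve also contains its bundle, so the two pairs share a bundle. This bundle is within $(1+4\kappa)r_c$ of the port chosen by $c$. The other unit of $P_{c'}$ is within a further $(4+4\kappa)r_c$. One of the two is active, which proves the first claim.

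For the second, fix $\ell$ classes that include all those accessible to $c$. Write $m_t=m_{(c,t)}(r)$, let $E$ be the event $r_c>r$, and let $\pi=\Pr[E]$. On $E$, each difference $\theta_t-m_t$ is positive. By (2) and Lemma 3, the $\ell$ differences sum to at most $\rho q_c(r)$. Since $\theta_t$ has density $2$,

$$\mathbb E[(\theta_t-m_t)\mathbf 1_E]=\int_0^\infty\Pr[E,\ \theta_t-m_t>s]\,ds\ \ge\int_0^\infty(\pi-2s)^+ds=\frac{\pi^2}{4}.$$

Summing over the classes gives $\ell\pi^2/4\le\rho q_c(r)\pi$. ∎

### 3.3 The Expected Connection Cost

As in the rounding of Chudak and Shmoys [7], a city usually finds an open facility without relying on its guaranteed connection. The difficulty here is that the reserves are correlated through $\theta$. The definition of attraction limits this effect to one tail per port. Put

$$\eta=\frac{\kappa+1}{\kappa-1},\qquad\sigma=\rho-\frac\ell2\in\left[\frac\ell4,\frac\ell2\right],\qquad\gamma=2^{-\sigma}.$$

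**Lemma 6.** *Fix $c$ and $r\ge0$. Let $q=q_c(r)$ and $G=\Pr[Y_c>\eta r\mid\theta]$. Then*
$$\mathbb E\,(G-\gamma)^+\le\min\{q,\ \tfrac98q^2\}.$$

*Proof.* Condition on $\theta$. For a unit $U$, let $\pi_U$ be the probability that it opens a facility $f$ with $w(c,f)\le\eta r$. For a selected pair $\{U,U'\}$, the probability that neither unit does so is

$$1-\pi_U-\pi_{U'}\le(1-\pi_U)(1-\pi_{U'}).$$

Hence $G$ is at most the product of the factors $1-\pi_U$ and the corresponding factors for the free mass.

Fix an accessible port $p$ of $c$, and let $B=B_p(r)$. A bundle $H$ contributes a factor of at most $1-\mu(B\cap H)\le2^{-\mu(B\cap H)}$. Likewise, free mass $b$ in $B$ contributes at most $2^{-b}$. For the tails there are two cases.

*Case 1: $B$ meets at least two tails.* Take points $g,g'\in B$ in the tails of distinct bundles $H,H'$, with $\Delta(g,H)\le\Delta(g',H')$. Then

$$\kappa\Delta(g',H')<\Delta(g',H)\le2r+\Delta(g,H)\le2r+\Delta(g',H').$$

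Both $\Delta(g,H)$ and $\Delta(g',H')$ are therefore at most $2r/(\kappa-1)$. Thus every bundle whose tail meets $B$ lies entirely within $\eta r$ of $p$, and contributes the factor $\frac12$. Such a bundle and its tail have total mass at most $1$. The class of $p$ consequently contributes at most $2^{-m_p(r)}$. In this case set $e_p=Z_p=0$.

*Case 2: $B$ meets at most one tail.* Let $e_p\le\frac12$ be the mass of that tail in $B$, and let $Z_p$ indicate that its reserve lies in $B$. Both are zero if there is no such tail. The class contributes at most $2^{-(m_p(r)-e_p)-Z_p}$, and $\mathbb EZ_p=2e_p$.

Let $e$ and $Z$ be the sums of $e_p$ and $Z_p$ over the accessible ports, and let $A=\rho(1-q)-e$. The numbers $e$ and $A$ do not depend on $\theta$. We have shown that

$$G\le2^{-A-Z},\qquad A\ge0,\qquad0\le Z\le\ell,\qquad\mathbb EZ=2e.$$

If $A\ge\sigma$, there is nothing to prove. Otherwise put $u=1-A/\sigma$ and $v=1-2e/\ell$, both in $[0,1]$. The function $z\mapsto(2^{-A-z}-\gamma)^+$ is convex and vanishes at $z=\ell$. Also, $2^{-A}\le u+(1-u)\gamma$ by convexity. Therefore

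$$\mathbb E(G-\gamma)^+\le v\,(2^{-A}-\gamma)\le uv.$$

Finally, $\rho q=\sigma u+\ell v/2$. That is, $q=\lambda u+(1-\lambda)v$ with $\lambda=\sigma/\rho\in[\frac13,\frac12]$. This gives both $uv\le\min\{u,v\}\le q$ and $q^2\ge4\lambda(1-\lambda)uv\ge\frac89uv$. ∎

*Proof of Theorem 1.* By the first part of Lemma 5,

$$\mathbb E[Y_c\mid\theta]\le\gamma(5+8\kappa)r_c+\eta\int_0^\infty\big(\Pr[Y_c>\eta r\mid\theta]-\gamma\big)^+dr.$$

Taking expectations and applying Lemmas 5 and 6 yields

$$\mathbb EY_c\le\int_0^\infty\psi(q_c(r))\,dr,\qquad
\psi(q)=\eta\min\{q,\tfrac98q^2\}+\gamma(5+8\kappa)\min\{1,4\rho q/\ell\}.\tag{3}$$

Let $\ell\ge12$ and choose $\kappa=2$. Then $\eta=3$, $\gamma\le\frac18$, and $\rho\ge9$. For $q\le\frac13$,

$$\psi(q)\le\tfrac98q+\tfrac{21}{8}\cdot\tfrac{\rho q}{3}\le\rho q.$$

For $\frac13\le q\le1$,

$$\psi(q)\le\tfrac{27}8q^2+\tfrac{21}8\le9q\le\rho q.$$

The middle inequality holds at both endpoints, and hence throughout by convexity. It follows that $\mathbb EY_c\le\rho D_c$, so the expected total cost is at most $\rho(W+D)$.

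It remains to remove the randomness. In Lemma 3, the thresholds depend on one of at most $k$ cyclic shifts and on a single number $X$. They are piecewise linear in $X$, with at most two pieces. The locations of the reserves, the radii $r_c$, and the selected pairs depend only on comparisons of the thresholds with polynomially many rational numbers of polynomial length. We can therefore enumerate all cases that have positive probability.

In each case, the remaining choices are independent and have polynomial size supports. After any of them are fixed, the probability that a given set of facilities stays closed is an explicit product. Thus the conditional expected cost can be computed, and the method of conditional expectations applies. We return the cheapest solution found. ∎

### 3.4 Discussion

Inequality (3) holds for every $\ell\ge2$ and every $\kappa>1$. Using $\rho\le\ell$ and $\gamma\le2^{-\ell/4}$, it shows that the derandomized algorithm returns a solution of cost at most

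$$\rho W+\left(\frac{\kappa+1}{\kappa-1}+4(5+8\kappa)2^{-\ell/4}\right)D.\tag{4}$$

With $\kappa=1+2^{\lfloor\ell/8\rfloor}$, the coefficient of $D$ is $1+O(2^{-\ell/8})$. For large $\ell$, the factor $\rho$ is therefore paid almost entirely on the opening cost.

### 3.5 Few Accessible Classes

For small $\ell$, we combine (4) with the algorithm of [8], run with scaled costs as in [4].

**Proposition 7.** *For $k\ge\ell\ge4$, there is a deterministic polynomial time algorithm with approximation ratio $\ell-(\ell-\rho)/43<\ell$.*

*Proof.* Let $w'(c,f)=3w(c,f)/\ell$. Raise budgets $\alpha_c$ uniformly from zero, with city $c$ contributing $(\alpha_c-w'(c,f))^+$ to $f$. A facility is *paid* once its contributions reach its opening cost. A city stops once $\alpha_c\ge w'(c,f)$ for a paid facility $f$. At the end, open in each class a maximal set of paid facilities no two of which have a common positive contributor.

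No facility is overpaid, and $x_{cf}\le y_f$. Hence $\sum_c\alpha_c\le W+3D/\ell$.

Suppose that $c$ stopped at $f$, and that $f$ is closed. Some city $c'$ contributes positively to both $f$ and an open facility $f'$ of the same class. City $c'$ stopped no later than the time at which $f$ became paid, so $\alpha_{c'}\le\alpha_c$. By (1), $w'(c,f')\le3\alpha_c$. Every city thus has a connection of original cost at most $\ell\alpha_c$.

Now suppose that $c$ contributes positively to some open facilities. There are at most $\ell$ of them. If the nearest has scaled cost $\delta<\alpha_c$, then these contributions and the connection together cost at most $\ell(\alpha_c-\delta)+\ell\delta/3\le\ell\alpha_c$. The total cost is therefore at most $\ell\sum_c\alpha_c\le\ell W+3D$.

For $\kappa=2$ and $\ell\ge4$, bound (4) is at most $\rho W+45D$. Return the cheaper of the two solutions. Averaging their bounds with weights $42/43$ and $1/43$ gives

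$$\left(\ell-\frac{\ell-\rho}{43}\right)W+\frac{171}{43}D.$$

The first coefficient is at least $171\ell/172\ge171/43$, since $\ell-\rho\le\ell/4$. ∎

## 4 Lower Bounds

We prove Theorem 2 through a covering problem on trees. We first show that this problem can be encoded in $k$-MUFL. We then construct instances with a large integrality gap, and convert them into hard instances.

### 4.1 Trees at Staggered Scales

Fix a positive integer $L$. A *forest instance* consists of complete binary trees with four leaves each. Every tree has a class in $\{1,\dots,k\}$ and an *offset* $o\in\{-1,\dots,L\}$, and its leaves have nonnegative costs. A node of height $h\in\{0,1,2\}$ has *scale* $o+h$.

A *demand* is a nonempty set of at most $\ell$ nodes from distinct classes, all with the same scale in $\{1,\dots,L\}$. A set of leaves *hits* a node if it contains a leaf of that node's subtree. The goal is a cheapest set of leaves that hits some node of every demand.

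Here is an encoding of such an instance, with $n$ demands, in $k$-MUFL. Let $K\ge2$ be an integer, and let $\delta_i=K^{2(i-L)-1}$. The facilities are the leaves. A demand of scale $i$ becomes $K^{2(L-i)}$ identical cities, with access only to the classes of its nodes.

Let $v$ be the node of the demand in the class of a leaf $f$. If $v$ and $f$ have a lowest common ancestor, and its scale is $j\le L$, the connection cost to $f$ is $\delta_j$. Otherwise it is $\delta_{L+1}$. When $\ell=k$, we may also replace the infinite costs by $\delta_{L+1}$.

To verify (1), we may assume that its right side is finite. Then its left side is at most $\delta_{L+1}$, so we may also assume that the largest term on the right is $\delta_j$ with $j\le L$. The ancestor of $f_1$ at scale $j$ is then an ancestor of the nodes of both cities and of $f_2$. Hence the left side is at most $\delta_j$.

The cities of a demand pay a total of $1/K$ if the demand is hit, and at least $K$ otherwise. Choose $K$ larger than $n/\varepsilon$ and larger than the total cost of all leaves. The two optimum values then differ by at most $\varepsilon$. For fixed $L$ and $\varepsilon$ and bounded total leaf cost, the encoding has polynomial size.

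### 4.2 The Integrality Gap

A *weighting* $\nu$ assigns positive rational weights $\nu_a$ to finitely many rational numbers $a\in(0,1]$. Each $a$ represents a tree whose leaves have cost $\nu_a$ and fractional value $a$. Define

$$N(\theta)=2\nu\{a:a>\theta\}+\nu\{a:2a>\theta\}+\nu\{a:4a>\theta\},\qquad T=k\sum_a4a\,\nu_a.$$

The *value* $\operatorname{val}(\nu)$ is the infimum of $\sum_{t=1}^kN(\theta_t)/T$ over all nonnegative vectors $\theta$ whose $\ell$ largest coordinates sum to less than $1$.

**Lemma 8.** *For every $\varepsilon>0$, there is a weighting of value at least $\rho_--\varepsilon$.*

*Proof.* We give one construction for each term in the definition of $\rho_-$.

First put weight $1$ on $a=1/(2\ell)$, so that $T=2k/\ell$. Round each $\ell\theta_t$ down to a number $b_t\in\{0,\frac12,1,2\}$. The corresponding values of $N(\theta_t)$ are $4,2,1,0$, so $N(\theta_t)\ge3-2b_t$. The $\ell$ largest $b_t$ sum to at most $\ell-\frac12$, and their classes contribute at least $\ell+1$. Each other class has $b_t\le\frac12$ and contributes at least $2$. The value is at least

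$$\frac{2k-\ell+1}{2k/\ell}=\ell-\frac{\ell(\ell-1)}{2k}.$$

For the second construction we allow $\nu$ to be a continuous measure. This suffices, because rounding its support up to a fine grid and its weights up to nearby rationals does not decrease $N$, and increases $T$ arbitrarily little. Put

$$p=\frac\ell k,\qquad\rho_0=\ell-\frac{\ell^2}{2(k+\ell)}=\frac{\ell(2+p)}{2(1+p)},\qquad s=s(z)=2(1+p)z-2-p.$$

The interval $\frac12\le z\le1$ corresponds to $-1\le s\le p$. Define the continuous nonincreasing function

$$
g(z)=\begin{cases}
1+1/p,&z\le1/2,\\
1/p+(-s)^p,&-1\le s\le0,\\
1/p-(s/p)^p/p,&0\le s\le p,\\
0,&z\ge1,
\end{cases}
$$

and define $\nu$ by $\nu\{a:a>z/(2\rho_0)\}=g(z)$. Direct integration gives $2\int_0^\infty g=1+2/p$. Hence $T=k(1+2/p)/\rho_0$. Let

$$\phi(s)=N(z/\rho_0)-(1+2/p)=2g(2z)+g(z)+g(z/2)-(1+2/p).$$

The function $\phi$ is nonincreasing. It equals $(-s)^p$ on $[-1,0]$, and $-(s/p)^p/p$ on $[0,p]$. Outside these intervals we claim that

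$$\phi(s)\ge-s\quad(s\le-1),\qquad\qquad\phi(s)\ge\phi(p)-\frac{s-p}{p}\quad(s\ge p).\tag{5}$$

For the first inequality, note that $g(z)\ge p-s=2(1+p)(1-z)$ on $[\frac12,1]$. This follows from $(-s)^p\ge-s$ when $s\le0$, and from $(s/p)^p\le1-p+s$ when $s\ge0$. Consequently $g(z)\ge(1+p)(1-z)$ on all of $[0,1]$. For $z\le\frac12$ we get

$$\phi(s)=1+2g(2z)\ge1+(1+p)(1-2z)=-s.$$

The second inequality is equivalent to $g(z/2)\ge(1+1/p)(3-2z)$ for $z\ge1$. This is trivial for $z\ge\frac32$. For $1\le z\le\frac32$ we have $s(z/2)\in[-1,0]$, so

$$g(z/2)\ge1/p-s(z/2)=1+1/p-(1+p)(z-1),$$

which is enough. This proves (5).

Now let $\theta$ be a vector as in the definition of the value, sorted in nonincreasing order, and let $s_t=s(\rho_0\theta_t)$. Then $\sum_{t\le\ell}s_t<0$. We must show that $\sum_t\phi(s_t)\ge0$. Put

$$b=-s_\ell>0,\qquad b'=\min\{b,1\},\qquad\lambda=(b')^{p-1}\ge1.$$

On $[-b,0]$ we have $\phi(s)\ge\lambda|s|$, by the formula for $\phi$ and (5). In particular, $\phi(s_t)\ge\lambda b$ for $t>\ell$. We claim that

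$$\phi(s)\ge-\frac\lambda p\big(s+(1-p)b\big)\qquad\text{for all }s\ge-b.\tag{6}$$

On $[-b,0]$ this follows from $\phi(s)\ge\lambda|s|$ and $|s|\le b$. On $[0,p]$ it follows from the weighted AM–GM inequality

$$(s/p)^p(b')^{1-p}\le s+(1-p)b'.$$

It extends to $s>p$ by (5), since $\lambda\ge1$. Summing (6) over $t\le\ell$ gives at least $-\lambda b\ell(1-p)/p=-\lambda b(k-\ell)$. The remaining $k-\ell$ terms cancel this loss. Thus the value is at least $\rho_0$. ∎

Fix a weighting $\nu$. The *base forest* contains one tree for each class $t$, each $a$ in the support of $\nu$, and each offset $o$. Its leaves cost $\nu_a$. A *level* consists of all nodes of one tree at one height $h$. We give this level the *size* $2^ha$ and the *weight* $\omega_h\nu_a$, where

$$(\omega_0,\omega_1,\omega_2)=(2,1,1).$$

Hitting all nodes at height $2$, $1$, or $0$ requires $1$, $2$, or $4$ leaves, respectively. Therefore

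$$\text{the cost of a set of leaves is at least the total weight of the levels it hits completely.}\tag{7}$$

Call a set of at most $\ell$ levels *critical* if they belong to distinct classes, have a common scale in $\{1,\dots,L\}$, and have total size at least $1$. The *base demands* are obtained by choosing one node from each level of a critical set, in all possible ways.

**Lemma 9.** *A set $\Lambda$ of levels that intersects every critical set has weight at least $L\,T\operatorname{val}(\nu)$.*

*Proof.* Fix a scale in $\{1,\dots,L\}$. There is exactly one level of this scale for every class, every $a$, and every height. Let $\theta_t$ be the largest size of such a level of class $t$ outside $\Lambda$, or zero if there is none. The $\ell$ largest $\theta_t$ sum to less than $1$. The levels of this scale and class with size exceeding $\theta_t$ belong to $\Lambda$, and have total weight $N(\theta_t)$. Sum over the classes and scales. ∎

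The completely hit levels of a feasible solution intersect every critical set. By (7) and Lemma 9, the base instance has optimum at least $LT\operatorname{val}(\nu)$.

On the other hand, give each leaf its fractional value $a$. This costs $(L+2)T$, and places total value at least $1$ below the nodes of every demand. In the encoding of Section 4.1, it yields an LP solution of cost at most $(L+2)T+\varepsilon$. Letting $L$ grow and applying Lemma 8 proves the integrality gap in Theorem 2.

### 4.3 Hardness of Approximation

The reduction uses the standard long code method, in the form developed for covering constraints in [10, 14]. We need two known results.

A unique game consists of a bipartite multigraph $(U,V,E)$ and a permutation $\pi_e$ of $[R]$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. We use the following consequence of the UGC, due to Khot and Regev [13] (see also [2]).

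> For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish the following cases, for games in which all vertices of $V$ have the same degree.
>
> **Yes:** some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.
>
> **No:** every labeling satisfies at most a $\zeta$ fraction of the edges.

The second result is the following consequence of Mossel's Gaussian bounds [16, Theorem 1.14 and Lemma 2.9]. Here $\operatorname{Inf}^{\le d}_r$ denotes the degree $d$ influence of coordinate $r$, with respect to the relevant product measure.

> Let $\Sigma$ be finite, and let $P$ be a distribution on $\Sigma^j$ whose support is connected under changes of a single coordinate. For every $\delta>0$ there are $d$ and $\iota>0$, independent of $R$, with the following property. If $f_1,\dots,f_j:\Sigma^R\to[0,1]$ have means at least $\delta$ under the corresponding marginals of $P^R$, and $\operatorname{Inf}^{\le d}_r(f_i)\le\iota$ for all $r$ and $i$, then $\mathbb E_{P^R}\prod_if_i(z_i)>0$.

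Recall that $\operatorname{Inf}_r^{\le d}$ is a convex function of its argument. For a function into $[0,1]$, each such influence is at most $1$, and their sum is at most $d$.

**The construction.** Fix $\nu$ and $L$, and small rational constants $\xi,\delta,\varepsilon>0$. Let $Q$ be a common denominator of the numbers $a$, and let $\Sigma=\mathbb Z_Q\cup\{*\}$. Let $\chi$ be the distribution that gives $*$ with probability $\xi$, and is otherwise uniform on $\mathbb Z_Q$.

In each base tree, assign to the four leaves, in order, consecutive cyclic intervals of $aQ$ residues. For a base node $\alpha$, let $I_\alpha$ be the union of the intervals of its leaves. If $\alpha$ has height $h$, this is a cyclic interval of $\min\{Q,2^haQ\}$ residues.

For each $v\in V$ and $z\in\Sigma^R$, create a copy $(v,z)$ of the base forest, with costs multiplied by $\chi^R(z)/|V|$. For an edge $e$, let $z^e$ be the word defined by $(z^e)_{\pi_e(r)}=z_r$.

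To form a demand, choose a base demand $\{\alpha_1,\dots,\alpha_j\}$, a vertex $u\in U$, edges $e_i=(u,v_i)$, and words $z_1,\dots,z_j$ such that

$$\text{for every }r\in[R]\text{ there is an }i\text{ with }(z_i)_r\in I_{\alpha_i}\cup\{*\}.\tag{8}$$

The demand consists of node $\alpha_i$ in copy $(v_i,z_i^{e_i})$, for $i=1,\dots,j$. We include all such demands. The instance has polynomial size, and its total leaf cost is that of the base forest.

**Yes instances.** Let $r_v$ be the label of $v$. In copy $(v,z)$, take all leaves if $v\notin V'$ or $z_{r_v}=*$. Otherwise take the leaves whose intervals contain $z_{r_v}$.

A demand with some $v_i\notin V'$ is hit. Any other demand is hit by (8), applied to the label of $u$. A base leaf of value $a$ is taken in copies of total measure at most $a+\xi+\zeta$. The cost is therefore at most

$$(L+2)\Big(T+4k(\xi+\zeta)\sum_a\nu_a\Big).\tag{9}$$

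**No instances.** Fix a feasible set of leaves. Let $g_{v,\alpha}(z)$ indicate that node $\alpha$ of copy $(v,z)$ is not hit, and put

$$f_{u,\alpha}(z)=\mathbb E_{e=(u,v)}\,g_{v,\alpha}(z^e).$$

Let $\Lambda_u$ consist of the base levels all of whose nodes satisfy $\mathbb E_{\chi^R}f_{u,\alpha}<\delta$. Call $u$ *good* if $\Lambda_u$ intersects every critical set. Throughout, $u$ is sampled as the endpoint of a uniformly random edge.

If $u$ is not good, there is a base demand $\{\alpha_1,\dots,\alpha_j\}$ with $\mathbb Ef_{u,\alpha_i}\ge\delta$ for all $i$. The lengths of its intervals sum to at least $Q$. Hence there are shifts $b_i$ for which the sets $I_{\alpha_i}-b_i$ cover $\mathbb Z_Q$.

Define $P$ by choosing $X$ uniformly in $\mathbb Z_Q$, forming $(X+b_1,\dots,X+b_j)$, and replacing each entry independently by $*$ with probability $\xi$. All marginals of $P$ equal $\chi$. Its support is connected, since entries can be changed to $*$ one at a time. Words drawn from $P^R$ always satisfy (8), so feasibility implies

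$$\mathbb E_{P^R}\prod_if_{u,\alpha_i}(z_i)=0.$$

By Mossel's theorem, $\operatorname{Inf}^{\le d}_r(f_{u,\alpha})>\iota$ for some $\alpha$ and $r$. There are only finitely many base demands, so $d$ and $\iota$ can be chosen once, independently of the game.

Give each such $u$ the label $r$. For $v\in V$, list the coordinates that have degree $d$ influence at least $\iota/2$ on some $g_{v,\alpha}$. If the base forest has $M$ nodes, the list has at most $2dM/\iota$ entries. Give $v$ a random label from its list, and assign all remaining labels arbitrarily.

By convexity, at least an $\iota/2$ fraction of the edges $e=(u,v)$ at a vertex $u$ that is not good have $\pi_e(r)$ in the list of $v$. The expected fraction of satisfied edges is thus at least

$$\Pr[u\text{ is not good}]\cdot\frac{\iota^2}{4dM}.$$

Choosing $\zeta\le\varepsilon\iota^2/(4dM)$ ensures that $u$ is good with probability at least $1-\varepsilon$.

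Finally, sample a uniformly random edge $e=(u,v)$ and a word $z\sim\chi^R$. Since $v$ is uniform in $V$, the cost of the solution is the expected base cost of the leaves taken in copy $(v,z^e)$. Given $u$, each level of $\Lambda_u$ is completely hit in this copy with probability at least $1-4\delta$. By (7) and Lemma 9, the cost is at least

$$(1-\varepsilon)(1-4\delta)\,L\,T\operatorname{val}(\nu).\tag{10}$$

Choose $\nu$ by Lemma 8, then choose $L$ large, then $\xi,\delta,\varepsilon$ small, and finally $\zeta$ small. The ratio of (10) to (9) exceeds any prescribed constant below $\rho_-$. The encoding of Section 4.1 changes the optimum by an arbitrarily small additive constant. This completes the proof of Theorem 2. ∎
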